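# On the error of boosting methods in the presence of independent classifiers

Claude

*Autonomous unpublished manuscript*

Suppose that the base class of a boosting method contains, among arbitrary other rules, $N$ independent classifiers with probability of error $p<1/2$. Regularized boosting is then known to achieve the Chernoff bound $\rho^N$, where $\rho=2\sqrt{p(1-p)}$, while the majority vote of these classifiers has error of order $\rho^N/\sqrt N$. We ask whether boosting does as well as the vote. With the exponential cost it does not: its worst-case limiting error is $(2/e+o(1))\rho^N/\ln N$. No choice of the regularization parameter improves this, and no stopping rule for AdaBoost improves its order. For general cost functions we give an exact formula for the worst-case error, and we determine which costs match the vote up to a constant factor. Under pairwise independence the exponential cost loses a power of $N$.

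## 1. Introduction

Boosting methods minimize a convex cost over linear combinations of simple classifiers. When these combinations are rich enough to approach the smallest possible cost, regularized versions of boosting are Bayes-risk consistent; see Lugosi and Vayatis [13], Zhang [17], Zhang and Yu [18], Bartlett, Jordan and McAuliffe [2], and Bartlett and Traskin [3]. Without such a denseness assumption, the standard guarantee is that the limiting probability of error is at most the smallest cost attainable in the class.

In [13, Section 6], following Amit, Blanchard and Wilder [1], this guarantee is applied to the oldest argument for voting. If the base class contains $N$ classifiers that err independently, each with probability at most $p<1/2$, then the smallest exponential cost is at most the Chernoff bound $\rho^N$. This is interpreted there as saying that boosting in effect finds the independent classifiers.

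However, a statistician who had really found them would do better than $\rho^N$. Their majority vote has error of order $\rho^N/\sqrt N$, the difference being the "missing factor" of Talagrand [15]. Is this factor lost only by the analysis, or by the algorithm?

We show that almost all of it is lost by the algorithm. The worst-case error under the exponential cost is
$$
(1+o(1))\,\frac{2}{e}\,\frac{\rho^N}{\ln N}.
$$
The lower bound holds for decision stumps, for all values of the regularization parameter at once, and in a problem where the majority vote is a Bayes classifier. In that problem boosting makes no use of the independent classifiers. The failure depends on the cost function: the logit cost always comes within a constant factor of the vote.

The closest earlier work is that of Ben-David, Loker, Srebro and Sridharan [4]. They study the worst-case error of a cost minimizer when some linear predictor has a given margin error rate. They prove that the hinge loss is optimal within a factor of two, and they give lower bounds for particular losses. Theorem 2 below gives the exact worst case for each cost considered here and each law of the margin of an unweighted vote. Long and Servedio [12] showed that label noise can defeat convex boosting. Frei, Cao and Gu [8] and Ji, Ahn, Awasthi, Kale and Karp [9] determine the order of the worst-case error of logistic regression under regularity conditions on the features. Telgarsky, Dudík and Schapire [16] show that cost minimization has a well-defined limit without denseness.

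Two ingredients of our proofs are familiar. One is that all base classifiers are uncorrelated with the label under the optimal weights (Kivinen and Warmuth [11]). The other is that the error can be controlled through the derivative of the cost, as in Domingo and Watanabe [6] and Kalai and Kanade [10].

Section 2 fixes notation, and Section 3 contains the main result. General cost functions are treated in Section 4, early stopping in Section 5, and limited independence in Section 6. Two proofs are given in the Appendix.

## 2. Setup and notation

A *problem* consists of a random pair $(X,Y)$ in $\mathcal X\times\{-1,1\}$ and a class $\mathcal C$ of classifiers $g:\mathcal X\to\{-1,1\}$. We assume that $\mathcal C$ has finite VC dimension and is closed under negation. Let $\mathcal F$ be its convex hull and $\mathcal H=\bigcup_{\lambda>0}\lambda\mathcal F$ its linear span. For $h\in\mathcal H$ put $Z(h)=-Yh(X)$. The probability of error $L(h)$ of the sign of $h$ satisfies
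$$
\mathbb P\{Z(h)>0\}\le L(h)\le \mathbb P\{Z(h)\ge0\}.
$$

**Assumption 1.** *The cost function $\phi$ is convex, differentiable and strictly increasing. It is strictly convex on $(-\infty,0]$, with $\phi(0)=1$ and $\phi(-\infty)=0$.*

This is assumed throughout. It implies that $\phi'$ is continuous and positive, with $\phi'(-\infty)=0$. We write $\sigma=\phi'(0)$.

Let $A(h)=\mathbb E\phi(Z(h))$, and let $A_n$ be its empirical version on $n$ independent observations. Regularized boosting returns a minimizer $\widehat h_n^\lambda$ of $A_n$ over $\lambda\mathcal F$. Call $(h_n)\subset\mathcal H$ a *minimizing sequence* if $A(h_n)\to\inf_{\mathcal H}A$. If $\lambda_n\to\infty$ and $\lambda_n\phi'(\lambda_n)\sqrt{\ln n/n}\to0$, then $\sup_{\lambda_n\mathcal F}|A_n-A|\to0$ almost surely by [13, Lemma 2]. Hence $(\widehat h_n^{\lambda_n})$ is almost surely a minimizing sequence.

Our lower bounds use distributions with finite support, and we identify functions that agree on the support. Two facts will be used for such distributions.

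* **(F1)** If $A$ has a unique minimizer $h^*$ in $\mathcal H$, then every $h\in\mathcal H$ with $A(h)$ close enough to $A(h^*)$ errs wherever $Yh^*(X)<0$. Indeed, minimizing sequences of a convex function on a finite-dimensional space converge if the minimizer is unique.
* **(F2)** Let $\Delta_n$ be the largest relative error of the empirical frequencies of the atoms. Then $\Delta_n\to0$ almost surely, and $|A_n(h)-A(h)|\le\Delta_nA(h)$ for all $h$.

Given $g_1,\dots,g_N\in\mathcal C$, write
$$
\zeta_i=Yg_i(X),\qquad S=\zeta_1+\dots+\zeta_N .
$$
The classifiers are *independent* if the $\zeta_i$ are. Fix $p\in(0,1/2)$ and put
$$
\rho=2\sqrt{p(1-p)},\qquad \theta=\tfrac12\ln\frac{1-p}{p}.
$$
The letters $c,C$ denote positive constants that do not depend on $N$. For independent classifiers with error $p$,
$$
\mathbb P\{S=j\}=\rho^Ne^{\theta j}\pi_N(j),\tag{1}
$$
where $\pi_N$ is the law of a sum of $N$ independent fair signs. We have $\pi_N(j)\le C/\sqrt N$ for all $j$, and $\pi_N(j)\ge c/\sqrt N$ when $|j|\le\sqrt N$ and $j\equiv N \pmod 2$. Consequently
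$$
\mathbb P\{S<0\}\asymp\mathbb E\big[(1+|S|)\mathbb I_{[S\le0]}\big]\asymp\rho^N/\sqrt N .\tag{2}
$$
Let $k=k_N$ be the least integer with the parity of $N$ such that $\theta k\ge\frac12\ln N$. By (1),
$$
k\sim\frac{\ln N}{2\theta},\qquad \mathbb P\{S=k\}\ge c\rho^N\quad\text{for large }N.\tag{3}
$$

## 3. The exponential cost

**Theorem 1.** *Let $\phi=\exp$ and $\ell_N=2\rho^N/(e\ln N)$. There are numbers $\epsilon_N\to0$, depending only on $p$, such that the following holds for all large $N$.*

*(i) If $\mathcal C$ contains $N$ independent classifiers with errors at most $p$, then every minimizing sequence satisfies*
$$
\limsup_{n\to\infty}L(h_n)\le(1+\epsilon_N)\ell_N .
$$

*(ii) There is a problem, with $\mathcal C$ the decision stumps on a cube $\{-1,1\}^d$, in which the first $N$ coordinates are independent classifiers with error $p$ and their majority vote is a Bayes classifier, but for every $\lambda>0$ the minimizer of $A$ over $\lambda\mathcal F$ has error at least $(1-\epsilon_N)\ell_N$.*

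*In this problem the same lower bound holds for $\liminf_nL(h_n)$ along every minimizing sequence. It also holds almost surely for $\liminf_n\inf_{\lambda\ge\lambda_0}L(\widehat h_n^\lambda)$, for every $\lambda_0>0$.*

**Remark.** (Choice of $\lambda$.) In (ii) the error of boosting exceeds the Bayes risk by a factor of order $\sqrt N/\ln N$. Since the bound is uniform in $\lambda$, it applies equally to penalized and hold-out choices of $\lambda$. The order of limits matters: the sample size tends to infinity with $N$ fixed.

**Remark.** (Origin of the logarithm.) At a minimizer $h$, the variable $S$ has mean zero under the weights $e^{-Yh(X)}$. The weighted law of $S$ can have mass of order $\rho^N$ spread over a window of width $\sqrt N$. Shifting it by a constant creates a deficit of order $\rho^N$ in the weighted sum, which misclassified points with $S>0$ may then cancel. By (1), enough such points exist only when $S$ is about $k$ or larger. This leaves room for a mass of order $\rho^N/k$.

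The proof rests on two lemmas, both valid for general costs. For $b>0$ define
$$
F(z)=\sup_{x\in\mathbb R}(z-x)\phi'(x),\qquad
\Psi_b(z)=\sup_{x\in\mathbb R}\big\{\mathbb I_{[x\ge0]}+b(z-x)\phi'(x)\big\}.
$$
(The function $F$ is a section of the Fitzpatrick function [7] of $\phi'$.) The inequality $\phi(x)+(z-x)\phi'(x)\le\phi(z)$ gives $F\le\phi$ and $\Psi_1\le\phi$. Thus $F$ and $\Psi_b$ are finite, convex and nondecreasing, and $F(z)\ge\phi'(z-1)>0$. Moreover,
$$
\max\{(1+b\sigma z)_+,\,bF(z)\}\le\Psi_b(z)\le1+bF(z).\tag{4}
$$
The first inequality is an equality for $z\le0$, because then $(z-x)\phi'(x)\le\sigma z$ for all $x\ge0$.

**Lemma 1.** *For every minimizing sequence, every $f\in\mathcal H$ and every $b>0$,*
$$
\limsup_{n\to\infty}L(h_n)\le\mathbb E\Psi_b(Z(f)).
$$
*In particular, if $\phi=\exp$, then for every $t>0$,*
$$
\limsup_{n\to\infty}L(h_n)\le\mathbb P\{Yf(X)<t\}+\frac{A(f)}{et}.\tag{5}
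$$

The choice $b=1$ already implies the usual bound $A(f)$. The improvement comes from small $b$.

**Proof.** Let $z=Z(f)$, $z_n=Z(h_n)$ and $e_n=A(h_n)-\inf_{\mathcal H}A$. Fix $s\in(0,1)$ and put $x_n=(1-s)z_n+sz$. By convexity,
$$
\phi(z_n)\ge\phi(x_n)-\frac{s}{1-s}(z-x_n)\phi'(x_n).
$$
Since $\mathbb E\phi(x_n)\ge\inf_{\mathcal H}A$, it follows that $\mathbb E(z-x_n)\phi'(x_n)\ge-e_n/s$. Also, $z_n\ge0$ if and only if $x_n\ge sz$. Therefore
$$
L(h_n)\le\mathbb E\sup_x\big\{\mathbb I_{[x\ge sz]}+b(z-x)\phi'(x)\big\}+be_n/s .
$$
The supremum is at most the larger of $\Psi_b(z)$ and $\sup_{|x|\le s|z|}\{1+b(z-x)\phi'(x)\}$. As $s\to0$, the latter tends to $1+b\sigma z\le\Psi_b(z)$. Since $z$ takes finitely many values, the first claim follows by letting $n\to\infty$ and then $s\to0$.

For $\phi=\exp$ we have $F(z)=e^{z-1}$. By (4) and its equality case, $\Psi_{1/t}(z)\le\mathbb I_{[z>-t]}+e^{z-1}/t$, which gives (5). ∎

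The second lemma turns a solution of two scalar equations into a boosting problem.

**Lemma 2.** *Let $S$ be the sum of $N$ exchangeable signs. Let $U$, defined jointly with $S$, take finitely many rational values, with $|U|\le\Lambda$ for a rational $\Lambda>0$. Suppose that*
$$
\mathbb E[\phi'(-U)S]=0,\qquad\mathbb E[\phi'(-U)U]=0.\tag{6}
$$
*Then there is a problem with decision stumps on a cube in which $(YX_1,\dots,YX_N)$ has the law of the given signs, and $A$ is minimized over $\mathcal H$ by a function $h^*\in\Lambda\mathcal F$ with $Yh^*(X)=U$. If, for some $t\in(0,1]$ and both choices of sign,*
$$
\mathbb E\big[\phi'(-tU)(U/\Lambda\pm S/N)\big]\ge0,\tag{7}
$$
*then $th^*$ minimizes $A$ over $t\Lambda\mathcal F$.*

**Proof.** Choose an even $M$ such that $MU/\Lambda$ is always an even integer. Given $(S,U)$, draw $(\zeta_1,\dots,\zeta_N)$ and $(\zeta_{N+1},\dots,\zeta_{N+M})$ independently and uniformly among the sign vectors with sums $S$ and $MU/\Lambda$. The first vector has the required law, by exchangeability. Let $Y$ be an independent fair sign, and put
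$$
X=Y\zeta,\qquad h^*(X)=\frac\Lambda M\sum_{j>N}X_j .
$$
The stumps on the cube are the functions $\pm X_j$ and $\pm1$. At $th^*$, the derivative of $-A$ in the direction $X_j$ is $\mathbb E[\phi'(-tU)S]/N$ for $j\le N$, and $\mathbb E[\phi'(-tU)U]/\Lambda$ for $j>N$. In the constant direction it is zero.

By (6), all these derivatives vanish at $t=1$. Under (7), $th^*$ puts all its weight on stumps with the largest derivative. Both claims follow by convexity. ∎

**Proof of Theorem 1.** (i) Apply (5) to $f=\theta\sum_ig_i$. The right side is the expectation of a decreasing function of $S$, so by stochastic domination we may assume that all errors equal $p$. By (1), $A(f)=\rho^N$ and $\mathbb P\{\theta S<t\}\le C\rho^Ne^t/\sqrt N$. Now take $t=\frac12\ln N-2\ln\ln N$.

(ii) We construct $U$ and apply Lemma 2. Throughout, $N$ is large.

*Step 1: An approximate solution of (6).* Fix $\beta\in(0,1)$. Since $e^{-\theta}=\rho/(2-2p)<\rho$, we may fix $\kappa\in(0,1)$ with $e^{-\kappa\theta}<\rho$. Choose rationals
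$$
\alpha=\theta+\frac{\beta+o(1)}{\theta N},\qquad\Lambda=(\kappa+o(1))\theta N.
$$
Let $I=\{j:N^{1/3}\le|j|\le N^{2/3}\}$ and
$$
u(j)=\begin{cases}\alpha j+1,& j\in I,\\ \Lambda,& j\notin I,\ j>0,\\ 0,& j\notin I,\ j\le0.\end{cases}
$$
Using extra randomization, choose an event $R\subset\{S>0\}$ with $\mathbb P(R\cap\{S=j\})=\mathbb P\{S=-j\}$ for all $j>0$. Put $U_0=u(S)$ outside $R$, and $U_0=-u(-S)$ on $R$. Then $|U_0|\le\Lambda$. We claim that
$$
\mathbb E[e^{-U_0}S]=-\frac{\beta+o(1)}{e\theta}\rho^N,\qquad
\mathbb E[e^{-U_0}U_0]=\frac{1-\beta+o(1)}{e}\rho^N.\tag{8}
$$

On $R$, both $U_0$ and $u(S)$ are nonnegative. By (2), replacing $U_0$ by $u(S)$ therefore changes the two expectations by $O(\rho^N/\sqrt N)$. The values $S\le0$ outside $I$ also contribute $O(\rho^N/\sqrt N)$. The values $S>0$ outside $I$ contribute $O(Ne^{-\Lambda})=o(\rho^N)$.

For $j\in I$, writing $\varepsilon=\alpha-\theta$, we get from (1)
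$$
\mathbb P\{S=j\}e^{-u(j)}=e^{-1}\rho^N\pi_N(j)e^{-\varepsilon j}.
$$
Now $\varepsilon j\to0$ uniformly on $I$, while $\sum_I\pi_N(j)\to1$ and $\sum_Ij^2\pi_N(j)\sim N$. Hence $\sum_I\pi_N(j)e^{-\varepsilon j}\to1$ and, by symmetry,
$$
\sum_Ij\,\pi_N(j)e^{-\varepsilon j}=-\sum_Ij\sinh(\varepsilon j)\pi_N(j)\to-\beta/\theta .
$$
This proves (8).

*Step 2: Correction by misclassified points.* On $\{S=k\}\setminus R$ we have $U_0=\Lambda$, and by (2) and (3) this event has probability at least $c\rho^N$. Let $\delta\in(0,1/N]$ be rational. Define $U$ by changing $U_0$ to $-\delta$ on a part of this event of probability $m$, and to $-\Lambda$ on a disjoint part of probability $m'$. Equations (6) become
$$
\begin{aligned}
km(e^\delta-e^{-\Lambda})+km'(e^\Lambda-e^{-\Lambda})&=-\mathbb E[e^{-U_0}S],\\
m(\delta e^\delta+\Lambda e^{-\Lambda})+m'\Lambda(e^\Lambda+e^{-\Lambda})&=\mathbb E[e^{-U_0}U_0].
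\end{aligned}
$$
In the unknowns $km$ and $\Lambda e^\Lambda m'$, the matrix of this system tends to the identity, uniformly in $\delta$. By (8) and (3), the solution satisfies
$$
m=(\beta+o(1))\ell_N,\qquad 0<m'=o(m).
$$
Since $m+m'=o(\rho^N)$, the two parts exist. Thus (6) holds and $\mathbb P\{U<0\}\ge m$.

*Step 3: All values of $\lambda$.* Let $D_\pm(t)$ be the left side of (7). Then $D_\pm(1)=0$ and
$$
-D_\pm'(t)\ge\mathbb E\Big[e^{-tU}|U|\Big(\frac{|U|}\Lambda-\frac{|S|}N\Big)\Big].
$$
The integrand is nonnegative where $U=0$ or $|U|=\Lambda$. On $\{S\in I\}$ we have $|U|\ge\alpha|S|-1>\Lambda|S|/N$, because $\kappa<1$. The contribution of this event is therefore bounded below by a positive number that depends neither on $t\in[0,1]$ nor on $\delta$. The only remaining event is $\{U=-\delta\}$, which contributes at least $-\delta e^\delta$.

For small enough $\delta$, then, $D_\pm$ is decreasing on $[0,1]$, and (7) holds throughout. By Lemma 2 and strict convexity, the unique minimizer of $A$ over $\lambda\mathcal F$ is
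$$
h^\lambda=\min(\lambda/\Lambda,1)\,h^*.
$$
Its error is at least $\mathbb P\{U<0\}\ge m$.

*Step 4: The Bayes classifier.* The definition of $R$ ensures that $\mathbb P\{S=j,U=v\}\ge\mathbb P\{S=-j,U=-v\}$ for all $j\ge0$ and all $v$. In the construction of Lemma 2 this gives $\mathbb P\{\zeta=x\}\ge\mathbb P\{\zeta=-x\}$ whenever $x_1+\dots+x_N\ge0$. Since $\mathbb P\{X=x,Y=\pm1\}=\frac12\mathbb P\{\zeta=\pm x\}$, the majority vote of the first $N$ coordinates is a Bayes classifier.

*Step 5: Empirical minimizers.* Minimizing sequences are covered by (F1). Next assume that $\Delta_n\to0$, and consider any subsequence along which $\lambda_n\to\lambda\in[\lambda_0,\infty]$. By (F2),
$$
A(\widehat h_n^{\lambda_n})\le\frac{1+\Delta_n}{1-\Delta_n}A(h^{\lambda_n}).
$$
If $\lambda=\infty$, this is a minimizing sequence. Otherwise it converges to $h^\lambda$, by compactness and uniqueness. In both cases its error is eventually at least $m$. Hence $\liminf_n\inf_{\lambda\ge\lambda_0}L(\widehat h_n^\lambda)\ge m$.

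Finally, let $\beta\to1$ slowly enough as $N\to\infty$. ∎

## 4. Cost functions

Lemma 1 is sharp for every cost function, whatever the dependence between the classifiers. Define
$$
B_\phi(S)=\inf_{a,b>0}\mathbb E\Psi_b(-aS).
$$

**Theorem 2.** *Fix a law of $N$ exchangeable signs whose sum satisfies $\mathbb ES>0$ and $\mathbb P\{S<0\}>0$. Consider all problems in which $\mathcal C$ contains classifiers whose vector $(\zeta_1,\dots,\zeta_N)$ has this law. The supremum of $\limsup_nL(h_n)$, over these problems and their minimizing sequences, equals $B_\phi(S)$.*

*Moreover, for every $\epsilon>0$ there is such a problem, with decision stumps on a cube, in which every minimizing sequence has $\liminf_nL(h_n)\ge B_\phi(S)-\epsilon$.*

The upper bound is Lemma 1, and the lower bound is proved in the Appendix. Exchangeability places no restriction on the law of $S$.

The formula tells us which costs recover the missing factor. The answer does not depend on $p$.

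**Theorem 3.** *For $N$ independent classifiers with error $p$, we have $B_\phi(S)=O(\rho^N/\sqrt N)$ if at least one of the following holds:*

*(a) $\phi'$ is bounded;*

*(b) $\int_{-\infty}^\infty\phi(x)e^{-sx}\,dx<\infty$ for some $s>0$.*

*If neither holds, then $B_\phi(S)\sqrt N/\rho^N\to\infty$.*

**Proof.** Suppose that $\phi'\le K$. Then $F(z)\le Kz_++1$. Take $b=\tau/(a\sigma)$, use (4) and its equality case, and let $a\to\infty$. For any law of $S$ and any $\tau>0$, this gives
$$
B_\phi(S)\le\mathbb E(1-\tau S)_++(K/\sigma-1)\,\tau\,\mathbb E(-S)_+ .\tag{9}
$$
With $\tau=1$, the claim follows from (2).

Under (b), take $b=1$ and $a=\theta/s$. By (1),
$$
B_\phi(S)\le\mathbb E\phi(-aS)\le\frac{C\rho^N}{\sqrt N}\sum_{j\in\mathbb Z}\phi(aj)e^{-saj}.
$$
Since $\phi$ is monotone, the series converges by comparison with the integral.

Conversely, suppose that $\mathbb E\Psi_{b_N}(-a_NS)\le C\rho^N/\sqrt N$ along a subsequence, in which we may take the parity of $N$ to be fixed. Summing over $j$ of this parity, we get from (1)
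$$
\sum_{|j|\le\sqrt N}\Psi_{b_N}(-a_Nj)e^{\theta j}\le C .
$$
Fix such a $j_0>0$ with $e^{\theta j_0}>2C$. By (4), $1-a_Nb_N\sigma j_0<1/2$, so $b_N\ge c/a_N$. Using (4) again,
$$
\sum_{|j|\le\sqrt N}F(-a_Nj)e^{\theta j}\le Ca_N .
$$
The term with $j=-1$ or $j=-2$ shows that $F(a_N)\le Ca_N$. Pass to a subsequence with $a_N\to a\in[0,\infty]$. Since $F(0)>0$, we have $a>0$.

If $a=\infty$, then (a) follows from $F(a_N)\ge(a_N/2)\phi'(a_N/2)$. If $a<\infty$, Fatou's lemma and $F(z)\ge\phi'(z-1)$ give $\sum_j\phi'(-aj-1)e^{\theta j}<\infty$. By monotonicity, $\int\phi'(x)e^{-sx}dx<\infty$ for $s=\theta/a$. This integral equals $s\int\phi(x)e^{-sx}dx$ by Fubini's theorem, so (b) holds. ∎

We can also identify the best costs exactly. Let $B^*(S)=\min_{\tau\ge0}\mathbb E(1-\tau S)_+$ be the hinge bound, whose near-optimality is the subject of [4].

**Proposition 1.** *For any law as in Theorem 2, $B_\phi(S)\ge B^*(S)$. Equality holds if and only if $\phi$ is affine on $[0,\infty)$.*

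**Proof.** The inequality follows from (4). If $\phi$ is affine on $[0,\infty)$, then (9) holds with $K=\sigma$ and gives equality.

Conversely, suppose that $\mathbb E\Psi_{b_l}(-a_lS)\to B^*(S)$. The function $\mathbb E(1-\tau S)_+$ has negative slope at $\tau=0$ and tends to infinity with $\tau$. By (4) we may therefore assume that $a_lb_l\sigma$ converges to a minimizer $\tau\in(0,\infty)$, and that
$$
\Psi_{b_l}(-a_lj)\to(1-\tau j)_+
$$
for every $j$ in the support of $S$.

Some such $j$ has $\tau j\ge1$, since otherwise the slope at $\tau$ would be $-\mathbb ES\neq0$. For this $j$, (4) gives $F(-a_lj)/a_l\to0$. Hence $a_l\to\infty$ and $b_l\to0$. Now take $j<0$ in the support and any $x\ge0$. Then
$$
1+\tau|j|\ge\lim_l\big\{1+b_l(a_l|j|-x)\phi'(x)\big\}=1+\tau|j|\phi'(x)/\sigma .
$$
Thus $\phi'(x)\le\phi'(0)$ for all $x\ge0$. ∎

We apply these results to the three costs considered in [13].

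**Example 1.** The exponential cost satisfies neither (a) nor (b). Exponential growth alone is not the reason: the cost equal to $e^{2x}$ for $x\le0$ and to $2e^x-1$ for $x\ge0$ satisfies (b) with $s=3/2$.

**Example 2.** Let $\psi(x)=e^x$ for $x<0$ and $\psi(x)=1+x$ for $x\ge0$. This cost also underlies the algorithms of [6] and [10]. By Proposition 1 it is optimal for every law in Theorem 2, whereas no strictly convex cost is optimal for any. For an even number of independent classifiers with error $p$, we check in the Appendix that
$$
B_\psi(S)=B^*(S)\le e\,\mathbb P\{S\le0\}.\tag{10}
$$

**Example 3.** For the logit cost $\log_2(1+e^x)$ we have $K/\sigma=2$. By (9), $B_\phi(S)\le2B^*(S)$ for every law of $S$. In the setting of (10) this is at most $2e\,\mathbb P\{S\le0\}$.

## 5. Early stopping

AdaBoost need not follow the path of regularized minimizers, so one might hope that it meets a better classifier on its way. In the worst case it gains at most a constant factor.

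A *greedy algorithm* starts from $h_0=0$ and sets $h_t=h_{t-1}+w_tg_t$. Here $g_t\in\mathcal C$ maximizes the empirical mean of $e^{-Yh_{t-1}(X)}Yg(X)$, and $w_t$ is any step with $A_n(h_t)\le A_n(h_{t-1})$, for $\phi=\exp$. This includes AdaBoost with or without shrinkage.

**Theorem 4.** *There is a $c=c(p)>0$ such that, for every large $N$, some problem with finite $\mathcal X$ has the following properties. The class $\mathcal C$ contains $N$ independent classifiers with error $p$. Almost surely, for all large $n$, every greedy algorithm satisfies*
$$
\inf_{t\ge0}L(h_t)\ge c\,\frac{\rho^N}{\ln N}.
$$

**Proof.** *Step 1: The problem.* Let $\zeta_1,\dots,\zeta_N$ be independent signs, each equal to $-1$ with probability $p$. Put $J=N-3$, and let $V$ be $S+1$ truncated to $[-J,J]$.

Using independent randomization, modify $V$ on a part of $\{S=k\}$ of probability $m\in(0,\frac12\mathbb P\{S=k\}]$. On this part, set $V=1/2$ with conditional probability $4/5$, and $V=-1/2$ otherwise.

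Let $Y$ be an independent fair sign, $T=YV$, and $X=(Y\zeta_1,\dots,Y\zeta_N,T)$. The class $\mathcal C$ consists of $\pm X_1,\dots,\pm X_N$ and all $\{-1,1\}$-valued functions of $T$.

The law $\mu$ of $V$ has symmetric support. Define
$$
h^*(X)=\frac12\ln\frac{\mu(T)}{\mu(-T)},\qquad W^*=e^{-Yh^*(X)}=\sqrt{\frac{\mu(-V)}{\mu(V)}} .
$$
Then $\mathbb E[W^*Y\mid T]=0$.

*Step 2: Choice of $m$.* For integers $|j|<J$ we have $S=j-1$ on $\{V=j\}$. Pairing $j$ with $-j$ gives
$$
\mathbb E[W^*S]=\frac45mk-\sum_{j\in\mathbb Z,\,|j|<J}\sqrt{\mu(j)\mu(-j)}+O\big(N\sqrt{\mu(-J)}\big).
$$
The last term is $o(\rho^N)$, since $\mu(-J)\le(N+1)p^{N-1}$ and $\sqrt p<\rho$.

Before the modification, the $j$th summand is $\rho^Ne^{-\theta}\sqrt{\pi_N(j-1)\pi_N(j+1)}$. By unimodality, the sum of these square roots over all $j$ lies between $1-\max\pi_N$ and $1$, and the terms with $|j|\ge J$ are negligible. The modification lowers only two summands, each of size $O(\rho^N/\sqrt N)$. Hence, uniformly in $m$,
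$$
\mathbb E[W^*S]=\tfrac45mk-(e^{-\theta}+o(1))\rho^N .
$$
By (3) and continuity, we can choose $m\asymp\rho^N/\ln N$ so that this vanishes. Then $\mathbb E[W^*Yg(X)]=0$ for all $g\in\mathcal C$. So $h^*$ is the unique minimizer of $A$ in $\mathcal H$.

*Step 3: The greedy choice.* Let $h$ be a function of $T$, and put $W=e^{-Yh(X)}$. The difference $W-W^*$ has the sign of $Y(h^*-h)$. The base classifier $g=\operatorname{sign}(h^*-h)$, with ties broken arbitrarily, therefore satisfies
$$
\mathbb E[WYg(X)]=\mathbb E[(W-W^*)Yg(X)]=\mathbb E|W-W^*| .
$$
On the other hand, $W$ and $W^*$ are functions of $(V,Y)$, so
$$
|\mathbb E[WYX_i]|=|\mathbb E[(W-W^*)S/N]|\le\kappa\,\mathbb E|W-W^*|,\qquad\kappa=\max_v\frac{|\mathbb E[S\mid V=v]|}N .
$$
The truncation ensures that $\kappa<1$.

Assume that $\Delta_n\le1/2$. Every iterate has $A_n\le1$, and hence $A\le2$. The empirical versions of the correlations above are thus within $2\Delta_n$ of the true ones.

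Until some $\pm X_i$ is selected, the iterates are functions of $T$. Every such function has error at least $\frac12\sum_v\min(\mu(v),\mu(-v))\ge m/5$.

If some $\pm X_i$ is first selected when the current iterate is $h$, then $(1-\kappa)\mathbb E|W-W^*|\le4\Delta_n$. By (F2), all later iterates satisfy
$$
A(h_t)\le\frac{1+\Delta_n}{1-\Delta_n}\Big(A(h^*)+\frac{4\Delta_n}{1-\kappa}\Big).
$$
For large $n$, (F1) shows that they all err on $\{V=-1/2\}$, where $Yh^*(X)<0$. This event has probability $m/5$. ∎

## 6. Limited independence

Full independence is a strong hypothesis, and [1] and [13] suggest weakening it. Suppose only that every $2r$ of the signs $\zeta_i$ are independent, for a fixed integer $r\ge1$. The choice of cost then changes the polynomial rate.

**Theorem 5.** *Let $\gamma=1-2p$. Consider all problems in which $\mathcal C$ contains $N$ classifiers that have error $p$ and are $2r$-wise independent. As $N\to\infty$, the supremum of $\limsup_nL(h_n)$ over these problems and their minimizing sequences is of exact order*
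$$
\frac{N^{-r\gamma/(1+\gamma)}}{\ln N}\quad\text{if }\phi=\exp,\qquad\qquad N^{-r}\quad\text{if }\phi'\text{ is bounded}.
$$
*The worst-case error of the majority vote is of exact order $N^{-r}$.*

For pairwise independent classifiers with error $0.4$, for instance, the logit cost guarantees order $1/N$. The exponential cost guarantees only order $N^{-1/6}/\ln N$.

**Proof.** *Upper bounds.* Put $V=\gamma-S/N$, so that $V\le1+\gamma$. The moment $\mathbb EV^{2r}$ is the same as under independence, so it is $O(N^{-r})$. Hence $\mathbb P\{S<\gamma N/2\}=O(N^{-r})$. This bounds the error of the vote. Together with (9) at $\tau=2/(\gamma N)$, it also covers bounded $\phi'$.

Let $\lambda_N=r\ln N/(1+\gamma)$. The function $e^{\lambda_Nv}v^{-2r}$ is log-convex on $[1/\lambda_N,1+\gamma]$, and at most $N^r$ at both ends for large $N$. Therefore $e^{\lambda_NV}\le e+N^rV^{2r}$, and
$$
\mathbb Ee^{-\lambda_NS/N}=e^{-\gamma\lambda_N}\,\mathbb Ee^{\lambda_NV}\le CN^{-r\gamma/(1+\gamma)}.
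$$
Now apply (5) with $f=(\lambda_N/N)\sum_ig_i$ and $t=\gamma\lambda_N/2$.

*Lower bounds.* There is an exchangeable $2r$-wise independent law with
$$
\mathbb P\{S=-N\}\ge cN^{-r}.\tag{11}
$$
This is known (see Peled, Yadin and Yehudayoff [14]); we include a short argument. Let $S'$ be the sum under full independence. An exchangeable law has the required $2r$-dimensional marginals exactly when $S$ and $S'$ have the same first $2r$ moments. By linear programming duality, the largest possible $\mathbb P\{S=-N\}$ is the minimum of $\mathbb EQ(S')$ over polynomials $Q$ of degree at most $2r$ that are nonnegative on the support of $S'$ and have $Q(-N)\ge1$.

Expand $Q(s)$ in powers of $(s-\gamma N)/\sqrt N$, and let $\|Q\|$ be the largest absolute coefficient. Then $1\le Q(-N)\le CN^r\|Q\|$. By the central limit theorem and compactness of $\{\|Q\|=1\}$, we also have $\mathbb EQ(S')=\mathbb E|Q(S')|\ge c\|Q\|$ for large $N$. This proves (11).

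For this law the vote has error at least $cN^{-r}$, and $B_\phi(S)\ge\mathbb P\{S\le0\}\ge cN^{-r}$ for every cost.

Finally, let $\phi=\exp$ and write $a=\lambda/N$. If $b\lambda\le1/2$, then $\mathbb E\Psi_b(-aS)\ge1/2$ by (4). Otherwise (4), Jensen's inequality and (11) give
$$
\mathbb E\Psi_b(-aS)\ge\frac{\mathbb Ee^{-\lambda S/N}}{2e\lambda}\ge\frac1{2e}\max\Big\{\frac{e^{-\gamma\lambda}}\lambda,\ cN^{-r}\frac{e^\lambda}\lambda\Big\}.
$$
Use the first term for $\lambda\le\lambda_N$ and the second for $\lambda\ge\lambda_N$. In either case the result is at least $cN^{-r\gamma/(1+\gamma)}/\ln N$. Theorem 2 completes the proof. ∎

## Appendix

### A. Proof of Theorem 2

It remains to prove the lower bound. Fix $\beta<B_\phi(S)$. For a variable $\xi$ defined jointly with $S$ and taking finitely many rational values, put
$$
G_0=\mathbb P\{\xi>0\},\qquad G_1=\mathbb E[\phi'(\xi)S],\qquad G_2=\mathbb E[\phi'(\xi)\xi].
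$$
The set $\mathcal K$ of the resulting triples is convex, since joint laws can be mixed.

*Step 1: Separation.* We claim that some point of $\mathcal K$ has $G_0>\beta$, $G_1<0$ and $G_2<0$. If not, there are $c_0,c_1,c_2\ge0$, not all zero, such that
$$
c_0G_0-c_1G_1-c_2G_2\le c_0\beta\quad\text{on }\mathcal K .
$$
Taking $\xi=-1$ on $\{S<0\}$ and $\xi$ very negative elsewhere gives $G_1<0$ and $G_2<0$. So $c_0>0$, and we may assume that $c_0=1$. Optimizing over functions $\xi$ of $S$, and using the continuity of $\phi'$, we obtain
$$
\Gamma(c_1,c_2):=\mathbb E\sup_{x\in\mathbb R}\big\{\mathbb I_{[x\ge0]}-(c_1S+c_2x)\phi'(x)\big\}\le\beta .
$$
The function $\Gamma$ is convex and finite at $(1,1)$. Moving $(c_1,c_2)$ slightly toward $(1,1)$ gives a point $(ab,b)$ with $a,b>0$ and $\Gamma(ab,b)<B_\phi(S)$. But $\Gamma(ab,b)=\mathbb E\Psi_b(-aS)$, a contradiction.

*Step 2: Equalities.* Take $\xi$ as in Step 1, and mix in the constants $-1$ and $-2$ with small positive probabilities. The three strict inequalities persist.

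A constant $\xi=x>0$ has $G_0=1$ and $(G_1,G_2)=\phi'(x)(\mathbb ES,x)$. Since $\mathbb ES>0$, every vector in the open positive quadrant is a positive combination of two such vectors with rational $x$. Mixing in two positive constants therefore makes $G_1=G_2=0$, and it does not decrease $G_0$.

Now $U=-\xi$ satisfies (6) and $\mathbb P\{U<0\}>\beta$. Moreover, $U$ takes each of the values $1$ and $2$ with positive probability given any value of $S$.

*Step 3: Uniqueness.* Apply Lemma 2, and let $h$ be any minimizer of $A$ in $\mathcal H$. Almost surely, $\phi$ is affine between $Z(h)$ and $Z(h^*)=-U$. By strict convexity on $(-\infty,0]$, the affine function $h-h^*$ vanishes on $\{U=1\}\cup\{U=2\}$.

On $\{U=1\}$ the last $M$ coordinates contain both signs, and all their arrangements occur. Their coefficients in $h-h^*$ must therefore be equal. Comparing $U=1$ with $U=2$ shows that these coefficients are zero. So $h-h^*$ depends only on the first $N$ coordinates, which take all their possible values on $\{U=1\}$. Hence $h=h^*$ almost surely.

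By (F1), every minimizing sequence has $\liminf_nL(h_n)\ge\mathbb P\{U<0\}>\beta$. ∎

### B. Proof of (10)

This is an instance of the comparison inequalities for log-concave tails in Bentkus [5]. The binomial distribution function $G(j)=\mathbb P\{S\le2j\}$ is log-concave on the integers. Hence $G(j)\le G(0)\omega^j$ for all $j$, where $\omega=G(1)/G(0)>1$. For every integer $l\ge1$,
$$
\mathbb E\Big(1-\frac S{2l}\Big)_+=\frac1l\sum_{j<l}G(j)\le G(0)\,\frac{\omega^l}{l(\omega-1)} .
$$
Choose $l=\lceil1/(\omega-1)\rceil$, so that $1+1/l\le\omega<l/(l-1)$, the upper limit being infinite if $l=1$. On this range the last fraction decreases in $\omega$. It is therefore at most $(1+1/l)^l<e$. ∎

## References

[1] Y. Amit, G. Blanchard and K. Wilder. Multiple randomized classifiers. Manuscript, 2001.

[2] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

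[3] P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

[4] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. ICML*, 2012. arXiv:1206.6442.

[5] V. Bentkus. On Hoeffding's inequalities. *The Annals of Probability*, 32:1650–1673, 2004.

[6] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. In *Proc. COLT*, 2000.

[7] S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, 20:59–65, 1988.

[8] S. Frei, Y. Cao and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. In *Proc. ICML*, 2021. arXiv:2010.00539.

[9] Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp. Agnostic learnability of halfspaces via logistic loss. In *Proc. ICML*, 2022. arXiv:2201.13419.

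[10] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *Advances in Neural Information Processing Systems 22*, 2009.

[11] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. In *Proc. COLT*, 1999.

[12] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[13] G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *The Annals of Statistics*, 32:30–55, 2004.

[14] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures and Algorithms*, 38:502–525, 2011.

[15] M. Talagrand. The missing factor in Hoeffding's inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31:689–702, 1995.

[16] M. Telgarsky, M. Dudík and R. Schapire. Convex risk minimization and conditional probability estimation. In *Proc. COLT*, 2015.

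[17] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32:56–85, 2004.

[18] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *The Annals of Statistics*, 33:1538–1579, 2005.
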